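# Worst case bounds of order $W^{1/8+o(1)}$ for estimating the optimum of the Generalized Bin Packing Problem without compulsory items

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Generalized Bin Packing Problem when no item is compulsory, volumes are integers, and capacities are at most $W$. The objective is the net profit, that is, item profits minus bin costs. We prove that, unless P = NP, no pseudo-polynomial algorithm estimates the optimum within a factor $W^{1/8-\varepsilon}$, even with one bin type in unlimited supply. In particular, no such algorithm has a constant absolute worst case ratio. We then prove that the exponent is exact for estimation: the column generation bound, which is computable in pseudo-polynomial time, has worst case ratio $W^{1/8+o(1)}$.

*Keywords:* Generalized Bin Packing Problem; Inapproximability; Integrality gap; Subset sums.

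## 1. Introduction

A carrier that may decline orders earns the difference between the revenue of the accepted freight and the cost of the containers. The Generalized Bin Packing Problem (GBPP) of Baldi et al. (2012) models this decision. Since the difference can be far smaller than either term, guarantees for classical packing problems say little about it.

Baldi et al. (2012) derived bounds for the GBPP, one of them by column generation. Baldi et al. (2013, 2014) showed that several online, semi-online and offline versions of First Fit and Best Fit have no worst case ratio, and the second paper asks whether any algorithm has one. Baldi & Bruglieri (2017) shifted the objective to make it non-negative and excluded constant ratios by using two bin types. With one type in unlimited supply, their shifted problem reduces to bin packing with rejection, which is approximable. For classical bin packing, the additive error of the column generation bound is at most logarithmic (Hoberg & Rothvoss, 2017) and is unbounded (OpenAI, 2026; Doron-Arad, 2026).

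These results do not determine the ratio for the net profit. With binary data, Subset Sum already makes it hard to find one profitable bin. Dynamic programming removes that obstacle, so the question is what can be guaranteed when knapsack problems are solved exactly.

In this paper, we answer that question for the optimal value, assuming integer volumes and no compulsory items. If $\Gamma(W)$ is the worst case ratio of the column generation bound for capacities at most $W$, then for every $\varepsilon>0$

$$\Omega\big(W^{1/8}/\sqrt{\log W}\big)\le \Gamma(W)\le O_\varepsilon\big(W^{1/8+\varepsilon}\big).$$

Unless P = NP, no pseudo-polynomial bound or packing algorithm has a smaller exponent. Our upper bound shows that a good packing exists; we do not claim to construct it in pseudo-polynomial time.

The lower bound combines the polynomials behind neighborly polytopes (Gale, 1963) with the encoding of convex position by integers, as in Bosznay (1989). The upper bound follows the strategy of Pham & Zakharov (2024) for non-averaging sets: embed the integers in a lattice and obtain a density increment from convexity. It also uses the regions of Macbeath (see Ewald et al., 1970) and the almost-period method of Conlon et al. (2023).

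Section 2 fixes the notation, Section 3 proves the two bounds, and Section 4 lists what remains open.

## 2. Problem setting

Each item $a\in I$ has a positive integer volume $w_a$ and a profit $p_a\ge0$. Each bin $j\in J$ has a capacity $W_j\le W$ and a cost $C_j\ge0$. Bins of equal capacity and cost have the same type. We extend functions of items to sets by summation. Loading a set $S$ with $w(S)\le W_j$ into bin $j$ gives net profit $p(S)-C_j$.

All items are non-compulsory. We write $OPT$ for the largest total net profit of disjoint sets loaded into distinct bins. This is the negative of the usual GBPP optimum. The column generation bound is

$$LP=\max\Big\{\sum_{j,S}(p(S)-C_j)z_{jS}:\ \sum_S z_{jS}\le1\ \ \forall j,\quad \sum_{j,\,S\ni a}z_{jS}\le1\ \ \forall a,\quad z\ge0\Big\},\qquad(1)$$

where $S$ ranges over the sets that fit in bin $j$. Its dual separation problem is a knapsack problem. Hence $LP$ is computable in pseudo-polynomial time, meaning time polynomial in $W$ and the input length.

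## 3. Worst case results

An algorithm *estimates the optimum within* $\rho$ if it returns a number between $OPT$ and $\rho\cdot OPT$. A packing algorithm with absolute worst case ratio $\rho$ gives such an estimate. We define $\Gamma(W)$ as the supremum of $LP/OPT$ over instances with capacities at most $W$ and $OPT>0$.

We first show that the profitable loads of an instance can represent any graph.

**Lemma 1**

*From a graph on $N\ge2$ vertices one can construct, in polynomial time, an instance with one bin type in unlimited supply, capacity $O(N^8\log^4N)$, and integer data polynomial in $N$, with the following properties. There is exactly one profitable load for each vertex and no other. Each has net profit $1$, two of them intersect exactly when their vertices are adjacent, and no item lies in three.*

**Proof**

Number the vertices $1,\dots,N$. For an edge $a=uv$ with $u<v$, put $\ell_a=v-u$, $c=\lceil 8N/\ell_a\rceil$, $f(t)=(t-u)(t-v)$ and

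$$P_a(t)=cf(t)^2+\beta f(t)+\alpha(t-u)=k_4t^4+k_3t^3+k_2t^2+k_1t+k_0 .$$

Choose $\beta$ and then $\alpha$ in $\{0,\dots,N-1\}$ so that $N$ divides $k_2$ and $k_1$. For an integer $t\notin\{u,v\}$ we have $|f(t)|\ge\max(\ell_a/2,|t-u|)$, so $P_a(t)>|f(t)|(c|f(t)|-2N)\ge N\ell_a$. Also $P_a(u)=0$ and $P_a(v)=\alpha\ell_a$. Therefore

$$N\ell_a-P_a(t)\ge1\ \text{ if } t\in\{u,v\},\qquad N\ell_a-P_a(t)\le-1\ \text{ otherwise.}\qquad(2)$$

Moreover, $k_4=c$, both $|k_3|$ and $|k_2/N|$ are at most $7cN$, and $|k_1/N|\le7cN^2$.

Let $S_t$ be the set of edges at $t$. The sum of $k_4$ over any $S_t$ is at most a positive integer $D=O(N\log N)$. Put $B=100DN$ and make edge $a$ an item of volume

$$w_a=k_4B^3N+k_3B^2N+(k_2/N)BN+k_1/N .$$

This lies between $1/2$ and $3/2$ times its first term. If $w(S)=w(S_t)$, the sum of $k_4$ over $S$ is thus at most $3D$. The sums of $k_3$, $k_2/N$ and $k_1/N$ are then smaller in absolute value than $B/2$, $B/2$ and $BN/2$. No carry occurs, so $S$ and $S_t$ have the same sum of each of $k_1,\dots,k_4$.

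Put $b_a=N\ell_a-k_0$. By (2), such a set $S\ne S_t$ has $b(S)\le b(S_t)-1$. Define $p_a=(1+\sum_{a'}|b_{a'}|)w_a+b_a>0$. Then

$$w(S)\le w(S_t)\text{ and }S\ne S_t\quad\Longrightarrow\quad p(S)\le p(S_t)-1.\qquad(3)$$

Let the capacity be $W=1+2\max_t w(S_t)=O(D^4N^4)$, and let the cost $C$ be the total profit of the edge items. For each vertex $t$, add an item of volume $W-w(S_t)>W/2$ and profit $C+1-p(S_t)$. A profitable load contains exactly one vertex item $t$. By (3), its other items form $S_t$, and its net profit is $1$. □

**Theorem 1**

*We have $\Gamma(W)=\Omega(W^{1/8}/\sqrt{\log W})$. For every fixed $\varepsilon\in(0,1/8)$, it is NP-hard to estimate the optimum within $W^{1/8-\varepsilon}$. Both statements hold with no compulsory items, one bin type in unlimited supply, and all data written in unary.*

**Proof**

In Lemma 1, $OPT$ is the independence number of the graph. For the complete graph $OPT=1$, while weight $1/2$ on each profitable load gives $LP\ge N/2$. Estimating the independence number within $N^{1-\varepsilon}$ is NP-hard (Zuckerman, 2007), and $W^{1/8-\varepsilon}\le N^{1-\varepsilon}$ for large $N$. □

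We now prove that the exponent cannot be increased. Sampling from (1) gives loads that share items. We will discard some loads and use their items to replace shared ones. Lemmas 3 to 5 show that this is possible whenever loads meet, on average, more than about $W^{1/8+\varepsilon}$ others. We use three published results.

- **Nguyen & Vu (2011, Theorem 3.2).** Let $X\subset\mathbb Z$ be finite, with $0\in X$. If its $s$-fold sumset satisfies $|sX|\le s^6|X|$ for some $s\ge2$, then $X\subseteq\{\sum_{i\le r}n_ig_i: n_i\in\mathbb Z,\ |n_i|\le N_i\}$ for some $g_i$ and integers $N_i\ge1$, where $r=O(1)$ and $s^r\prod N_i=O(|sX|)$.
- **Bronshteyn & Ivanov (1975).** For $0<h\le1$, a convex body in the unit ball of $\mathbb R^m$ is within distance $h$ of the convex hull of $O_m(h^{-(m-1)/2})$ of its points.
- **Erdős & Rado (1960).** Among more than $9!\,k^9$ sets of size $9$, there are $k$ whose pairwise intersections are all equal.

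We also use that a convex set $K\subset\mathbb R^d$ with centroid $c$ contains $c-(K-c)/d$.

Lemma 2 is the geometric fact that determines the exponent. A *cell* of a maximum of affine functions is the set on which a given one of them attains the maximum.

**Lemma 2**

*Fix $d\ge1$ and $\eta\in(0,1)$, and let $\nu>0$ be small enough. Let $F$ be a maximum of finitely many affine functions on $[-2,2]^d$. Consider finitely many polytopes $K\subseteq[-1,1]^d$, each contained in a cell of volume at most $\nu^{3d}$. They can be covered by disjoint pieces $P$, each a union of half-open cubes of the grid of side $\nu^2$ and each labelled by a power of two $\kappa_P\in[\nu^3,1]$, so that:*

*(i) each piece lies in a centrally symmetric convex subset of $[-2,2]^d$ of volume $\nu$;*

*(ii) $\sum_P\kappa_P^{\,d-5}\le\nu^{-1-\eta}$;*

*(iii) for each $K$, the labels of the pieces meeting $K$ sum to at most $1/100$.*

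**Proof**

Constants depend only on $d$ and $\eta$. Put $F=+\infty$ outside $[-2,2]^d$ and define the symmetric convex sets

$$S(x,\delta)=\{b: F(x+b)+F(x-b)-2F(x)\le\delta\}.$$

After subtracting a supporting affine function at $x$, we have $0\le F\le\delta$ on $x+S(x,\delta)$. So if $y\in x+S(x,\delta)/2$, then $S(x,\delta)/2\subseteq S(y,2\delta)\subseteq2S(y,\delta)$. Applying this in both directions gives

$$y\in x+S(x,\delta)/8\quad\Longrightarrow\quad S(x,\delta)/4\subseteq S(y,\delta)\subseteq4S(x,\delta).\qquad(4)$$

Call two symmetric bodies *comparable* if each lies in a constant multiple of the other. The sets $S(z,\cdot)$ are nested, and nested symmetric convex bodies with a bounded volume ratio are comparable. Hence (4) gives the following *overlap rule*: if $S(x,\delta)$ and $S(y,\delta')$ have positive volumes within a factor $2$, and $x+S(x,\delta)/8$ meets $y+S(y,\delta')/8$, then they are comparable.

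*The pieces.* Regard each point $x$ of a polytope $K$ as marked with that polytope, and let $c_x$ be its centroid. The set $x+S(x,0)$ lies in the cell of $K$. By continuity there is $\delta_x>0$ such that $S_x=S(x,\delta_x)$ has volume $\nu$. This set contains a ball of radius $\Omega(\nu)$. Let $h(x)=\Omega(\nu)$ be the largest $h\in\{1,1/2,1/4,\dots\}$ with $h(x-c_x)\in S_x$.

Fix a small constant $\rho$. In order of non-decreasing $h$, select a maximal family of marked points with disjoint sets $x+\rho S_x$. We call these $O(1/\nu)$ points *anchors*. Give each grid cube to the first anchor $x$, if any, for which it lies in $x+S_x/8$. The cubes of one anchor form a piece, and (i) holds.

For a marked point $y$, the set $y+\rho S_y$ contains the grid cube of $y$ and meets $x+\rho S_x$ for an anchor with $h(x)\le h(y)$. By the overlap rule, it lies in $x+S_x/8$. Thus $y$ is covered, and the anchor of its piece has value at most $h(y)$.

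If $d\ge5$, labels in $[\nu^2/2,\nu^2]$ satisfy (ii) and (iii). Let $d\le4$ and $\gamma=\max(d-2,0)/2$. We prove two claims for every $h$.

(A) The points of one polytope with value $h$ lie in $O(h^{-\gamma}\log^4(1/\nu))$ pieces.

(B) There are $O(h\,\nu^{-1-\eta/2}\log(1/\nu))$ anchors with value $h$.

Label the piece of $x$ by $\nu^{\eta/10}h(x)^\gamma$, rounded down to a power of two. There are $O(\log(1/\nu))$ values of $h$. So (A) gives (iii), and (B) gives (ii) because $\gamma(5-d)\le1$.

*Proof of (A).* The polytope $K$ is within $O(\nu^3)$ of a hyperplane. Let $K'$ and $c'$ be the projections of $K$ and its centroid on it. After an affine normalization by John's theorem, the Bronshteyn–Ivanov theorem gives $O(h^{-\gamma})$ points of $K'$ whose hull contains $c'+(1-h/32)(K'-c')$. This hull has dimension at most $3$, so it can be triangulated with $O(h^{-\gamma})$ simplices. Lift their vertices to $K$.

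If $h(y)=h$, then $y-h(y-c_y)/32$ is within $O(\nu^3)$ of a point $y'$ of a lifted simplex, and $y'\in y+S_y/16$. Classify $y$ by this simplex and by the barycentric coordinates of $y'$. Record these up to a factor $1+1/200$, and record those below $\nu^3$ as zero. There are $O(h^{-\gamma}\log^4(1/\nu))$ classes.

If $z$ is in the class of $y$, then $z'-y'$ is within $O(\nu^3)$ of a vector $b$ with $y'\pm100b\in K$. By (4), $b\in S_y/25$, so $z'\in y+S_y/8$. By the overlap rule, the anchor $x$ of the piece of $z$ lies in $y+O(1)S_y$, and $S_x$ is comparable to $S_y$. Disjointness allows only $O(1)$ such anchors. This proves (A).

*Proof of (B).* We may assume that $h$ is below a small constant. For an anchor $x\in K$ of value $h$, let $G_x\ge0$ be $F$ minus the affine function of the cell of $K$. The centroid property shows that $T_x=S(c_x,\delta_x)$ contains $S_x/(d+1)$ and $(K-c_x)/d$.

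Restrict to anchors with $\operatorname{vol}T_x\in[\tau,2\tau)$; there are $O(\log(1/\nu))$ such ranges. A maximal disjoint family of sets $c_x+\rho T_x$ divides these anchors into $O(1/\tau)$ groups, in each of which all $T_x$ are comparable. Since $\rho$ is small, each group has affine coordinates in which:

- the unit ball contains every $c_x$ and lies in every $c_x+T_x$;
- all the polytopes and all the sets $x+S_x$ lie in a ball of radius $O(1)$;
- every $S_x$ has volume $\Omega(\nu/\tau)$.

Put $\zeta=\nu^{\eta/8}$. We show that every ray from the origin meets the union of the disjoint sets $x+\zeta S_x$ in length $O(h)$. Their total volume is then $O(h)$, so the group has $O(h\tau\nu^{-1-\eta/2})$ members, and (B) follows.

Let $x,y$ belong to the group. On the polytope of $y$, the function $G_x$ is affine and non-negative, and $G_x(c_y)\le\delta_x$. Hence $G_x(y)\le(d+1)\delta_x$. If $\delta_y\le\delta_x$, the affine function $G_x-G_y$ has absolute value at most $\delta_x$ on the unit ball, so $G_x=O(\delta_x)$ on $y+S_y$. For a constant $\sigma\ge1$, the convex set $\{G_x\le\sigma\delta_x\}$ therefore contains the unit ball, every $y$, and every $y+S_y$ with $\delta_y\le\delta_x$.

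By the definition of $h$ and convexity, this set excludes $x+2\sigma h(x-c_x)$. Separation gives a linear form $n_x$ of norm at most $1$ with

$$n_x(x)\ge1-O(h),\qquad n_x(y)\le1,\qquad |n_x(b)|\le1-n_x(y)\ \text{ if } b\in S_y\text{ and }\delta_y\le\delta_x.\qquad(5)$$

Take points $z_i=x_i+b_i$, with $b_i\in\zeta S_{x_i}$ and $i=1,\dots,k$, in outward order on a ray. Let their spacing be at least a large constant times $h$. It suffices to bound $k$ by a constant.

Write $n_i=n_{x_i}$. Since $n_i(z_i)=1-O(h)$, we have $n_i(z_j)\ge1+\Omega(|z_j-z_i|)$ for $i<j$. By (5), $\delta_{x_i}<\delta_{x_j}$, and (5) then gives

$$n_i(b_j)=\Omega(|z_j-z_i|)\ \ (i<j),\qquad |n_i(b_j)|=O\big(\zeta(h+|z_i-z_j|)\big)\ \ (i\ge j).$$

For an interval $\mathcal I$ of at least two indices, let $m(\mathcal I)=\max_{i,j\in\mathcal I}|n_i(b_j)|$. This lies between $\Omega(h)$ and $O(1)$, and the entries with $i\ge j$ are $O(\zeta m(\mathcal I))$.

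Split $\mathcal I$ into $d+1$ equal intervals and choose a maximizing entry in each. Their rows and columns form a matrix of order $d+1$ and rank at most $d$. Every term of its determinant, except the diagonal product, has a factor below the diagonal. The diagonal product is therefore $O(\zeta m(\mathcal I)^{d+1})$, so one subinterval has $m=O(\zeta^{1/(d+1)}m(\mathcal I))$.

If $k$ exceeded a suitable constant, we could repeat this $\lceil16(d+1)/\eta\rceil$ times and obtain $h=O(\nu^2)$. This contradicts $h=\Omega(\nu)$. □

We next describe the exchanges. Fix $\varepsilon\in(0,1/8)$ and an integer $b\ge1$. Let the integer $q$ be large in terms of these, and let $W$ be large in terms of all three. The notation $o(1)$ refers to $W\to\infty$.

An *item graph* is a simple bipartite graph whose edges are items, with total volume at most $W$ at each vertex, and with profits linearly independent over $\mathbb Q$. Its vertices stand for loads. Independently, *keep* each vertex with probability $1/q^2$ and *offer* each item with probability $1/q$. An item is *free* if neither end is kept. An *exchange* at a kept vertex replaces some of its items by free offered items with the same total volume and at least the same total profit.

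A *gadget* is a pair of non-empty edge sets $A^0\subseteq A$ with the following property. For each outcome one can choose exchanges that remove only items of $A^0$ and insert pairwise disjoint subsets of $A$, so that the expected number of items of $A^0$ remaining at two kept ends is at most $q^{-b}|A^0|$.

Lemma 3 deals with repeated volumes.

**Lemma 3**

*An item graph of average degree at least $W^{1/8+\varepsilon}$ contains either a gadget with $|A^0|\ge|A|/9$, or a subgraph of average degree at least $W^{1/8+\varepsilon/2}$ whose volumes are distinct.*

**Proof**

Let $E$ be the edge set and $t=2\lceil\log W\rceil$. Any $t^2$ edges of a bipartite graph include a star or a matching with $t$ edges. Repeatedly extract such *packs* of $t$ items of equal volume. If half of $E$ remains, take one remaining item of each volume. This gives at least $|E|/(2t^2)$ edges and the second alternative.

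Otherwise, let $A$ be the union of the packs. Split each pack by profit into a lower and an upper half. Assign each lower item to an end that is not the center of its pack; a matching has no center.

Suppose that a vertex $v$ is assigned more than a suitable constant times $W^{1/9}$ items. Then more than $9!(2b)^9$ of their $9$-subsets have the same volume. The Erdős–Rado theorem, after removal of the common intersection, gives $2b$ disjoint non-empty sets of equal volume and equal size at most $9$. Extract such families as long as possible. Put the $b$ least profitable sets of each family into $A^0$. Only $o(|E|)$ lower items belong to no family, so $|A^0|\ge|E|/9$.

In a given pack, with probability $1-o(1)$, every lower item whose assigned end is kept can be allotted $b$ upper items of its own that are offered and have no kept end except possibly the center. This follows from the law of large numbers, since $q$ is large compared with $b$.

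Consider a family at a kept vertex $v$. The centers of its items are distinct neighbors of $v$. With probability at least $1-(9/q^2)^b$, one of its $b$ most profitable sets has no kept center. The items allotted to that set form $b$ disjoint free sets of the same volume and no smaller profit. They replace the $b$ least profitable sets. The failure probability is at most $(9/q^2)^b+o(1)\le q^{-b}$. □

We now fix a subgraph as in the second alternative, with average degree $g$, and select an extremal part of it. Put $L=W^{\varepsilon/8}$. For an edge set $A$, let $sA$ be the $s$-fold sumset of $\{0\}\cup\{\pm w_a:a\in A\}$. Among integers $s\ge1$ and non-empty subgraphs $A$ of minimum degree at least $sL$, choose a pair maximizing

$$\Phi(A,s)=\frac{(|A|s^6)^{1-\varepsilon}}{|sA|}.$$

Half of the edges have volume at most $2W/g$, and they contain a subgraph of minimum degree at least $g/4$. For this subgraph and $s=\lfloor g/(4L)\rfloor\ge W^{1/8+\varepsilon/4}$, we have $|A|\ge s^2$ and $|sA|\le W$. So the maximum is at least $W^{\varepsilon/2}$.

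Volumes are distinct, so $|A|\le W$ and $|A|\le|sA|$. Thus the maximizing pair has $s^6\ge W^{\varepsilon/2}$ and $|sA|\le s^6|A|$. The Nguyen–Vu theorem gives vectors $\varphi(a)\in\mathbb Z^r$ such that $w_a$ is a linear function of $\varphi(a)$ and

$$x(a)=(\varphi_i(a)/N_i)_{i\le r}\in[-1,1]^r,\qquad s^r\textstyle\prod N_i=O(|sA|).$$

Let $A'\subseteq A$ have $f|A|$ edges and minimum degree at least $\kappa sL$, where $\kappa\le1$ is bounded below independently of $W$. Maximality gives $|\lfloor\kappa s\rfloor A'|=\Omega((f\kappa^6)^{1-\varepsilon})\,s^r\prod N_i$. Suppose also that the vectors $x(a)$, $a\in A'$, lie in a convex body $Q=-Q$ whose inradius is bounded below independently of $W$. Counting lattice points gives

$$(f\kappa^6)^{1-\varepsilon}=O(\kappa^r\operatorname{vol}Q)\qquad(6)$$

for large $W$, with an absolute constant.

The graph $A$ has at most $2|A|/(sL)$ vertices. So any $f|A|$ of its edges contain a subgraph with at least $f|A|/2$ edges and minimum degree at least $fsL/4$. For fixed $f,\tau>0$ and all unit vectors $\xi$, it follows that

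$$|sA'|=\Omega(f^7)\,s^r\textstyle\prod N_i\quad\text{whenever } A'\subseteq A,\ |A'|\ge f|A|,\qquad(7)$$

$$|\{a\in A:|\xi\cdot x(a)|\le\tau\}|=O(\tau^{1/7})|A|.\qquad(8)$$

Let $A_v$ be the set of edges of $A$ at $v$. Consider the linear program that removes up to one unit of each item of $A_v$, inserts up to $|A_v|/|A|$ units of each item of $A$, preserves the sum of the vectors $x(a)$, and maximizes the gain in profit. Let $\lambda_v$ be an optimal multiplier for its $r$ equations, and put

$$\pi_v(a)=p_a-\lambda_v\cdot x(a),\qquad R_v=\{a\in A_v:\pi_v(a)<0\},\qquad U_v=\{a\in A:\pi_v(a)>0\}.$$

Any $r+1$ vectors $x(a)$ satisfy a rational relation, whereas the profits satisfy none. Hence at most $r$ items have $\pi_v(a)=0$. Complementary slackness gives

$$\Big\|x(R_v)-\frac{|A_v|}{|A|}\,x(U_v)\Big\|_\infty\le r.\qquad(9)$$

Call $v$ *$\theta$-soft* if $|R_v|\ge\theta|A_v|$ and $|U_v|\ge\theta|A|$. Lemma 4 shows that soft vertices are plentiful.

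**Lemma 4**

*There is $\theta>0$, depending only on $\varepsilon$, such that the degrees of the $\theta$-soft vertices sum to at least $\theta|A|$.*

**Proof**

We choose constants $\nu$ small, $M$ large and $\theta$ small, in this order, and suppose that the statement fails. Choose a vertex $v$ with probability proportional to its degree. A uniform item of $A_v$ is then uniform in $A$.

Let $e$ be the unit vector for which $t(a)=e\cdot x(a)$ is a fixed positive multiple of $w_a$. If $v$ is not soft, (9) shows that both $t(R_v)/|A_v|$ and $t(U_v)/|A|$ are $O(\theta)$. Treating the items with $t(a)\le\sqrt\theta$ by (8), we obtain

$$\mathbb E\big[\,|R_v|/|A_v|+|U_v|/|A|\,\big]=O(\theta^{1/14}).\qquad(10)$$

By (8), there is an absolute $\tau>0$ such that at least $99\%$ of the items have $t(a)\ge\tau$. Call them *heavy*. Their points $y(a)=x(a)/t(a)$ lie in a bounded part of the hyperplane $e\cdot y=1$. Identify this hyperplane with $\mathbb R^d$, where $d=r-1$, scaling by a constant so that the points lie in $[-1,1]^d$.

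Sample $v_1,\dots,v_M$ independently. Call $a\in A_{v_i}$ *good* if it is heavy, $\pi_{v_i}(a)>0$, and $\pi_{v_j}(a)\le0$ for every $j\ne i$. By (10), the expected fraction of good items in $A_{v_i}$ is at least $0.98$. At the point of a good item, index $i$ is the unique maximizer in $F(y)=\max_j(-\lambda_{v_j}\cdot y)$.

If $d=0$, at most one index has good items, a contradiction. Otherwise, the cells of the indices with good items have disjoint interiors. At most $4^d\nu^{-3d}\le M/100$ of them have volume above $\nu^{3d}$. For each other index, take the convex hull of its good points, and apply Lemma 2 to these polytopes with $\eta=\varepsilon/2$.

For any system of labelled pieces, let $A_P$ be the set of heavy items with $y(a)\in P$. Define the *score* of $v$ as the fraction of $A_v$ that lies in sets $A_P$ with $|A_v\cap A_P|\ge\kappa_P|A_v|$. By (iii), the system just obtained gives the sample an expected average score of at least $0.96$. The number of possible systems is bounded in terms of $\nu$. By Hoeffding's inequality and a union bound, for large $M$ some system satisfying (i) and (ii) gives a random vertex an expected score of at least $0.95$.

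In this system, at least $90\%$ of the edges count towards the score at both ends. Consider the pieces for which at least half of $A_P$ does so. Their fractions $f_P=|A_P|/|A|$ sum to at least $0.4$.

In such a piece, the edges counted twice touch at most $2|A_P|/(\kappa_PsL)$ vertices. Repeatedly deleting vertices of low degree leaves at least $|A_P|/4$ edges with minimum degree at least $\kappa_PsL/8$. Let $Q_P$ be the set in (i), viewed in the hyperplane. The vectors $x(a)$ of these edges lie in $\sqrt r\operatorname{conv}(Q_P\cup-Q_P)$, a prism of volume $O(\nu)$ and inradius $\Omega(\nu)$. By (6),

$$f_P=O(\kappa_P^{\,r-6}\nu^{1+\varepsilon}).$$

Since $r-6=d-5$, summing and using (ii) gives $0.4=O(\nu^{\varepsilon/2})$. This is false for small $\nu$. □

Lemma 5 turns the fractional exchanges (9) into exact ones.

**Lemma 5**

*Let $A^0$ be the union of the sets $R_v$ over the $\theta$-soft vertices. Then $A^0\subseteq A$ is a gadget, and $|A^0|\ge\theta^2|A|/2$.*

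**Proof**

The size bound follows from Lemma 4. Put $n_v=|A_v|$. The graph is simple and bipartite, so $sL\le n_v\le|A|/(sL)$. By Chebyshev's inequality, with probability $1-o(1)$ the kept degrees sum to at most $3|A|/q^2$, and at least $9|A|/q^2$ items of $A$ are free and offered.

Condition on the kept vertices and on the number of such items. List these items in random order and allot $3n_v$ consecutive draws to each kept soft vertex $v$. Given the earlier draws, each draw is uniform on a set that omits at most $12|A|/q^2$ items of $A$. It suffices to show that, with probability $1-o(1)$, a given $v$ can replace all but $O(1)$ items of $R_v$. Constants below may depend on $\theta$.

*An approximate replacement.* Let $V$ consist of the items of $U_v$ among the first $2n_v$ draws. For a unit vector $\xi$, put $\alpha^\pm=|A|^{-1}\sum_{a\in U_v}\max(\pm\,\xi\cdot x(a),0)$. By (8), $\alpha^++\alpha^-\ge3c$ for a constant $c>0$. For large $q$, Azuma's inequality on a finite net of directions shows that, with probability $1-o(1)$,

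$$\sum_{a\in V}\max(\xi\cdot x(a),0)\ge(2\alpha^+-c)n_v\quad\text{for every }\xi .$$

By (9), $\xi\cdot x(R_v)=(\alpha^+-\alpha^-)n_v+O(1)$. Therefore the convex set $\{\sum_{a\in V}\mu_ax(a):0\le\mu_a\le1\}$ contains the ball of radius $cn_v$ about $x(R_v)$. Each of its points has a representation with at most $r$ fractional coefficients, and so is within $O(1)$ of a subset sum.

*Correcting the error.* Write $\|y\|=\max_i|y_i|/N_i$ and $\mathcal B=\{y\in\mathbb Z^r:\|y\|\le\sqrt s\}$. Take a batch of $\lceil s\sqrt L\rceil=o(n_v)$ further draws. At each step, let $X$ be the set of subset sums of the vectors $\varphi(a)$, for the items of $U_v$ drawn so far in the batch. The function $D_X(y)=|(X+y)\setminus X|/|X|$ is even and subadditive.

As long as half of $U_v$ has $D_X(\varphi(a))>1/(sL^{1/4})$, a draw multiplies $|X|$ by at least $1+1/(sL^{1/4})$ with probability at least $\theta/4$. Over the whole batch this would give $|X|\ge\exp(\Omega(L^{1/4}))$, whereas $|X|\le W^{O(1)}$. So, with probability $1-o(1)$, we reach a set $X$ for which $D_X(\varphi(a))\le1/(sL^{1/4})$ on a set $A'$ of at least $\theta|A|/2$ items.

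Let $Y$ be the set of sums of at most $s$ vectors $\pm\varphi(a)$ with $a\in A'$. Then $D_X\le L^{-1/4}$ on $Y$. By (7), $Y$ fills a constant fraction of the integer box $\|y\|\le2s$. For a constant $j_0$ and any $y\in\mathcal B$, two of the translates $Y+jy$, $0\le j\le j_0$, therefore meet. With $m=j_0!$, this gives $D_X(my)\le2mL^{-1/4}=o(1)$. By averaging, some $z\in X$ has $z+my\in X$ for all but a fraction $o(1)$ of the vectors $y\in\mathcal B$.

Each element of $\mathcal B$ is a sum of two elements of $\mathcal B$ in at least $2^{-r}|\mathcal B|$ ways. Hence the subset sums of two batches contain $z+z'+my$ for every $y\in\mathcal B$. Among $m^{r+1}$ pairs of batches, $m$ have the same value of $z+z'$ modulo $m$. Adding these gives $z_0\in m\mathbb Z^r$, with $\|z_0\|=o(n_v)$, such that every $z_0+my$ with $y\in\mathcal B$ is a subset sum.

*The exchange.* Delete $O(1)$ items from $R_v$ so that each residue of $\varphi$ modulo $m$ occurs a multiple of $m$ times. The remaining set $R$ has $\varphi(R)\in m\mathbb Z^r$. The first step, followed by the same deletion, gives $V'\subseteq V$ with $\varphi(V')\in m\mathbb Z^r$ and $\|\varphi(R)-z_0-\varphi(V')\|=O(1)$.

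The batches complete $V'$ to a set $V''\subseteq U_v$ with $\varphi(V'')=\varphi(R)$. The two volumes agree, and $p(V'')-p(R)=\pi_v(V'')-\pi_v(R)\ge0$. □

By Lemmas 3 and 5, every item graph of average degree at least $W^{1/8+\varepsilon}$ contains a gadget with $|A^0|\ge\theta_0|A|$, where $\theta_0>0$ depends only on $\varepsilon$. In Theorem 2, we use these gadgets to round (1).

**Theorem 2**

*For every $\varepsilon>0$, every instance with no compulsory items, positive integer volumes and capacities at most $W$ satisfies $LP\le O_\varepsilon(W^{1/8+\varepsilon})\,OPT$. The numbers of items, bins and bin types are arbitrary.*

**Proof**

We may assume that $\varepsilon<1/8$ and that $W$ is large. Both sides are continuous in the profits, so we may take these linearly independent over $\mathbb Q$. We prove the bound with $4\varepsilon$ in place of $\varepsilon$. Put $\Delta_0=\lceil2/\varepsilon\rceil$ and $b=3+\lceil2\Delta_0/\varepsilon\rceil$.

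*Claim.* Given $N$ loads of volume at most $W$, with each item in at most $\Delta_0$ of them, one can select $\Omega(N/(W^{1/8+2\varepsilon}\log W))$ of them and replace these by disjoint loads with the same volumes and no smaller profits.

To prove the claim, call the loads containing an item its *owners*. We maintain a graph $H$ on the loads, initially empty. An item is *settled* if its owners are pairwise adjacent in $H$. Suppose that every unsettled item has at most $\Delta$ owners, where $2\le\Delta\le\Delta_0$. Call it *active* if it has exactly $\Delta$. We show how to eliminate the active items.

The *conflict graph* of a set of active items joins two loads when they share one of these items. Suppose that it has a subgraph of minimum degree at least $g_1=\Delta^23^\Delta W^{1/8+\varepsilon}$. At least a fraction $\Delta^{-2}$ of the edges of that subgraph can be represented by distinct items. Color the loads red, blue or white at random. Retain an edge if its ends are red and blue and all other owners of its item are white. Some coloring gives an item graph of average degree at least $W^{1/8+\varepsilon}$, and hence a gadget. No vertex of this item graph owns an edge of it without being one of its ends.

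A *round* starts with all active items at level $1$ and treats the levels $1,\dots,q$ in order. While the conflict graph of the current level has a subgraph of minimum degree at least $g_1$, extract a gadget. Set $A^0$ aside and move $A\setminus A^0$ to the next level. When no such subgraph remains, add the conflict graph of the remaining items to $H$. At most a fraction $(1-\theta_0)^q$ of the active items reaches level $q+1$.

Now keep each load with probability $1/q^2$. Each active item chooses a uniform level in $\{1,\dots,q\}$ and is offered only to its gadget at that level, if it has one. Perform the exchanges of all gadgets. They are compatible, because the sets $A^0$ are disjoint, each item is inserted at most once, and no load receives an item that it already owned.

An inserted item loses at least two owners and gains one, so it has at most $\Delta-1$. No other item gains an owner. The round thus multiplies the expected number of loads by $q^{-2}$, and that of active items by at most $q^{-b}+(1-\theta_0)^q\le q^{1-b}$.

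Initially there are at most $W$ active items per load. Perform the least number $T$ of rounds with $q^{(b-3)T}\ge2W$, and then delete one owner of each active item. For some outcome, a fraction at least $q^{-2T}/2=\Omega(W^{-\varepsilon/\Delta_0})$ of the loads survives.

Repeat this for $\Delta=\Delta_0,\dots,2$. A fraction $\Omega(W^{-\varepsilon})$ of the loads survives, and all items are settled. The graph $H$ is a union of $O(\log W)$ graphs of degeneracy $O(W^{1/8+\varepsilon})$. A largest independent set among the survivors proves the claim.

Finally, take an optimal solution of (1) supported on profitable loads. Independently, let each bin $j$ choose load $S$ with probability $W^{-\varepsilon}z_{jS}$, and otherwise stay empty. Given its choice, the probability that some item of $S$ is chosen by at least $\Delta_0$ other bins is at most $W\cdot W^{-\varepsilon\Delta_0}\le1/2$. Delete such loads. Some outcome retains net profit at least $W^{-\varepsilon}LP/2$.

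Put a load in class $i$, with credit $2^i$, if its net profit is in $[2^i,2^{i+1})$. At a loss of $O(\log W)$, retain only the classes in one residue modulo $\lceil\log_2(4W)\rceil$. Apply the claim to each class.

Scan the classes downwards, and accept a load if it meets no accepted load. An accepted load meets at most $W$ loads in each lower class, and their total credit is at most its own. So at least half of the credit is accepted. This gives

$$OPT=\Omega\big(LP/(W^{1/8+3\varepsilon}\log^2W)\big).\qquad\square$$

## 4. Conclusion

Unless P = NP, the lack of an absolute worst case ratio found by Baldi et al. (2014) for particular heuristics extends to all pseudo-polynomial algorithms, even with one bin type and no compulsory items. For integer volumes and no compulsory items, the best exponent of $W$ for estimating the optimum in pseudo-polynomial time is then exactly $1/8$, and column generation attains it.

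We have not shown that the packing of Theorem 2 can be found in pseudo-polynomial time, because its proof selects an extremal subgraph. The factor $W^{o(1)}$ in $\Gamma(W)$ also remains undetermined. Theorem 1 does not exclude guarantees with an additive term proportional to the bin cost.

## References

Baldi, M. M., & Bruglieri, M. (2017). On the generalized bin packing problem. *International Transactions in Operational Research*, 24, 425–438.

Baldi, M. M., Crainic, T. G., Perboli, G., & Tadei, R. (2012). The generalized bin packing problem. *Transportation Research Part E*, 48, 1205–1220.

Baldi, M. M., Crainic, T. G., Perboli, G., & Tadei, R. (2013). *Worst-case analysis for new online bin packing problems*. Technical Report CIRRELT-2013-11.

Baldi, M. M., Crainic, T. G., Perboli, G., & Tadei, R. (2014). Asymptotic results for the Generalized Bin Packing Problem. *Procedia – Social and Behavioral Sciences*, 111, 663–671.

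Bosznay, Á. P. (1989). On the lower estimation of non-averaging sets. *Acta Mathematica Hungarica*, 53, 155–157.

Bronshteyn, E. M., & Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 852–853.

Conlon, D., Fox, J., & Pham, H. T. (2023). Homogeneous structures in subset sums and non-averaging sets. arXiv:2311.01416.

Doron-Arad, I. (2026). Additive Ω(log* OPT) gap for bin packing with three items per bin. arXiv:2611.09447.

Erdős, P., & Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 85–90.

Ewald, G., Larman, D. G., & Rogers, C. A. (1970). The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17, 1–20.

Gale, D. (1963). Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics*, 7, 225–232.

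Hoberg, R., & Rothvoss, T. (2017). A logarithmic additive integrality gap for bin packing. *Proceedings of SODA 2017*, 2616–2625.

Nguyen, H., & Vu, V. (2011). Optimal inverse Littlewood–Offord theorems. *Advances in Mathematics*, 226, 5298–5319. Theorem numbering as in arXiv:1004.3967.

OpenAI (2026). Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math.

Pham, H. T., & Zakharov, D. (2024). Sharp bound for the Erdős–Straus non-averaging set problem. arXiv:2410.14624.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 103–128.
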